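# The Modulus of a Conjunctive Query on Probabilistic Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the probability of a #P-hard query can still be computed modulo an integer. To every union of conjunctive queries we attach a computable integer, its *modulus*. For $m$ prime to 6, the probability modulo $m$ is in PTIME if $m$ divides the modulus, and otherwise it is hard for counting modulo some prime factor of $m$. The same test applies in every finite field with at least four elements. It fails in the field with three elements, where the chain queries $H_k$ of Dalvi and Suciu are easy for even $k$ and hard for odd $k$.

## 1 Problem Statement

Let $K$ be a commutative ring. A *probabilistic structure over $K$* is a pair $(\mathbf A,p)$, where $\mathbf A$ is a finite relational structure and $p$ assigns an element of $K$ to each tuple. The probability of a Boolean query $q$ is

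$$p(q)=\sum_{\mathbf B\subseteq \mathbf A,\ \mathbf B\models q}\ \prod_{t\in \mathbf B}p(t)\prod_{t\in\mathbf A- \mathbf B}(1-p(t)).\tag{1}$$

A *query* is a Boolean union of conjunctive queries, with self-joins and constants allowed. As in [4], it may use $=,\ne,<$ between a variable and a constant, or between two variables that share a sub-goal. Domain elements are rational numbers. For fixed $q$ and $K$ we consider:

> **Evaluation over $K$.** Given $(\mathbf A,p)$, compute $p(q)\in K$.

For $K=\mathbb Z/m$ this asks for the residue of the usual probability, when the input denominators are prime to $m$. A finite commutative ring is a product of local rings, such as $\mathbb Z/\ell^e$ or a finite field, so we treat local rings.

For a prime $\ell$, a problem is *$\#_\ell$P-hard* if counting the satisfying assignments of a 3CNF modulo $\ell$ has a polynomial-time Turing reduction to it. Such a problem is NP-hard under randomized reductions [12].

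**Theorem 1.1 (Dichotomy).** *From a query $q$ one can compute an integer $\gamma(q)\ge0$ with the following property. Let $K$ be a finite local ring whose residue field $F$ has characteristic $\ell$.*

1. *If $\gamma(q)=0$ in $K$, or if $|F|=2$, then evaluation over $K$ is in PTIME.*
2. *If $\gamma(q)\neq0$ in $K$ and $|F|\ge4$, then evaluation over $K$ is $\#_\ell$P-hard.*

*In particular, for $m$ prime to 6, computing $p(q)\bmod m$ is in PTIME if $m\mid\gamma(q)$, and otherwise it is $\#_\ell$P-hard for some prime $\ell\mid m$.*

We call $\gamma(q)$ the *modulus* of $q$.

**Background and motivation.** Dalvi and Suciu showed that evaluation over the rationals is in PTIME or #P-hard, first for conjunctive queries [4] and then for unions [5]. In [4], an inversion is harmless when it has an *eraser*, and part of the definition of an eraser is an equation between two inclusion/exclusion coefficients. The bootstrapping step of that paper already uses "probabilities" outside $[0,1]$. This suggests reading the eraser equation as a congruence. Do new queries become easy, and is this the only way they can?

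Later work strengthened hardness by restricting the probabilities: to $\{0,\frac12,1\}$ for unions [10], and to $\frac12$ for queries without self-joins [1]. These proofs, like that of [5], solve linear systems that grow with the input, and they do not transfer to a fixed finite field. Modular counting can have tractable cases of its own [11]. It has been classified for Boolean constraints [7, 9] and graph homomorphisms [2]. We know of no earlier classification for query probabilities.

### 1.1 Overview of Results

**Cancellation modulo $n$.** Consider the following queries, each with its own variables:

$$\varphi_0=R(x),S_0(x,y)\qquad \varphi_i=S_{i-1}(x,y),S_i(x,y)\ \ (1\le i\le k)\qquad \varphi_{k+1}=S_k(x,y),T(y).$$

Their conjunction is the #P-hard query $H_k$ of [4]. Let $u_J$ be the probability that no $\varphi_i$ with $i\in J$ holds, and let $J^*=\{0,\dots,k+1\}$. Computing $u_J$ is easy unless $J=J^*$.

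Put $n=k+1$, and let $Q_n$ say that at least two of the $\varphi_i$ hold. Then

$$1-p(Q_n)=\sum_{i\in J^*}u_{J^*-\{i\}}\;-\;n\,u_{J^*}.\tag{2}$$

The hard term survives over $\mathbb Q$ and vanishes modulo $n$. The same effect occurs without union:

**Theorem 1.2.** *For every $n\ge1$ there is a single hierarchical conjunctive query $q_n$, with constants, that is #P-hard over $\mathbb Q$ and has the following property. Over a finite local ring $K$ whose residue field has characteristic $\ell$ and at least four elements, $q_n$ is in PTIME if $n=0$ in $K$, and is $\#_\ell$P-hard otherwise.*

For instance, $q_5$ is easy modulo 5 and hard modulo 7 and modulo 25.

**The field with three elements.** Theorem 1.1 leaves out only the residue field $\mathbb F_3$. Its test is wrong there, because the *length* of an inversion starts to matter.

**Theorem 1.3.** *For all $k$, $\gamma(H_k)=1$. Over $\mathbb F_3$, the query $H_k$ is in PTIME when $k$ is even and is $\#_3$P-hard when $k$ is odd.*

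**Hardness without interpolation.** The main work is Theorem 1.1(2). We stretch an inversion into a long *wire* and fix as many of its tuples as we can without breaking it. A wire that is minimal in this sense carries exactly one bit, whatever is attached to its ends (Lemma 4.3). Paths of such wires generate a finite group of $2\times2$ matrices, and that group contains the gates needed to simulate a Boolean formula.

The proof does not use the rational dichotomy, and it recovers that known result:

**Corollary 1.4 (cf. [5]).** *For rational probabilities, $q$ is in PTIME if $\gamma(q)=0$ and is #P-hard otherwise.*

So, among the primes $\ell\ge5$, a query of nonzero modulus stays hard modulo all but finitely many.

## 2 An Expansion Formula and the Modulus

We adapt the ranking and Möbius inversion of [5], keeping track of all coefficients.

### 2.1 Systems

Take a finite vocabulary in which each position of each symbol has a *sort*. A *fact* is a symbol applied to pairwise distinct elements of the required sorts. A *database* is a finite set of facts whose elements can be linearly ordered so that every fact is increasing. A finite set of facts that maps homomorphically to a database is itself a database.

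A *system* $\mathcal S$ is such a vocabulary together with finitely many nonempty databases, its *patterns*. A database is *bad* if some pattern maps to it, and *good* otherwise. We write $\chi_{\mathcal S}(D)=1$ if $D$ is good and $\chi_{\mathcal S}(D)=0$ if not. The number $s\geq 1$ denotes a bound on the number of facts in a pattern.

An *instance* is a database $I$ with a probability in $K$ for each fact. We write $Z_{\mathcal S}(I)$ for the probability, in the sense of (1), that a random subset of $I$ is good.

**Lemma 2.1.** *From $q$ one can compute a system $\mathcal S$ such that probabilistic structures and instances translate into each other in PTIME, tuple for fact, with $Z_{\mathcal S}(I)=1-p(q)$.*

The proof is in Appendix A.

### 2.2 The Expansion

A database is *connected* if its facts cannot be split into two nonempty sets with no common element. A system is connected if all its patterns are. We write $D\sqcup D'$ for the union after renaming elements apart.

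Let $c_1,c_2,\dots$ be the connected components of the patterns of $\mathcal S$. The *type* of $D$ is $\tau(D)=\{i: c_i\to D\}$. It determines whether $D$ is good, and $\tau(D\sqcup D')=\tau(D)\cup\tau(D')$. Each type $\tau$ is the type of $D_\tau=\bigsqcup_{i\in\tau}c_i$, so the types can be listed.

Define integers $\mu(\alpha)$, for good types $\alpha$, by requiring

$$\sum_{\alpha\supseteq\tau}\mu(\alpha)=1\quad\text{for every good type }\tau .$$

Let $\mathcal S_\alpha$ be the connected system with patterns $\{c_i:i\notin\alpha\}$.

**Lemma 2.2 (Expansion).**

1. *$\chi_{\mathcal S}=\sum_\alpha\mu(\alpha)\chi_{\mathcal S_\alpha}$. This is the only way to write $\chi_{\mathcal S}$ as an integer combination of distinct functions of connected systems.*
2. *For each $\alpha$, the value $\mu(\alpha)Z_{\mathcal S_\alpha}(I)$ is a fixed integer combination of the values $Z_{\mathcal S}(I\sqcup D_\tau)$, where the facts of $D_\tau$ have probability 1.*

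*Proof.* A database $D$ is good for $\mathcal S_\alpha$ iff $\tau(D)\subseteq\alpha$, which gives the formula. The function of a connected system is a character of the monoid of databases under $\sqcup$. Distinct characters are linearly independent, which gives uniqueness.

For (2), the formula yields $Z_{\mathcal S}(I\sqcup D_\tau)=\sum_{\alpha\supseteq\tau}\mu(\alpha)Z_{\mathcal S_\alpha}(I)$. As $\tau$ ranges over the good types, these equations are unitriangular. ∎

### 2.3 Inversions and Roots

Let $\mathcal S$ be connected. A *witness* is a bad database all of whose proper subsets are good. It is the image of a pattern, so it is connected and has at most $s$ facts.

Two facts of $D$ are *linked* if some witness contained in $D$ contains both. The *blocks* of $D$ are the classes of the equivalence relation that linking generates.

**Definition 2.3.** An *inversion* is a database with at least two facts that forms a single block and has no element common to all its facts.

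This is a semantic counterpart of the unification paths of [4].

**Lemma 2.4.** *It is decidable whether a connected system has an inversion.*

The proof is in Appendix A.

When a block has a common element, we remove that element. For a sort $\kappa$, define a system $\mathcal S/\kappa$ as follows.

- It has two sorts $\lambda^-$ and $\lambda^+$ for each sort $\lambda$ of $\mathcal S$.
- It has a symbol $(R,i)$ for each position $i$ of sort $\kappa$ in a symbol $R$. This symbol has the other positions of $R$, marked $-$ before $i$ and $+$ after $i$.
- For a database $D$ over this vocabulary, $D^\uparrow$ is obtained by inserting one new element into every fact, at the recorded position, and erasing the marks.
- The patterns are the databases $D$ with at most $s$ facts for which $D^\uparrow$ is bad.

The set $D^\uparrow$ is a database: order the $-$ elements first, then the new element, then the $+$ elements. Conversely, every database with a common element of sort $\kappa$ has the form $D^\uparrow$. Homomorphisms lift from $D$ to $D^\uparrow$, and witnesses have at most $s$ facts. Therefore

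$$Z_{\mathcal S/\kappa}(I)=Z_{\mathcal S}(I^\uparrow).\tag{3}$$

### 2.4 The Modulus

**Definition 2.5.** For a system $\mathcal S$, let $\gamma(\mathcal S)=\gcd_\alpha\big(\mu(\alpha)\,\gamma'(\mathcal S_\alpha)\big)$. For a connected system $\mathcal S$, let

$$\gamma'(\mathcal S)=\begin{cases}1&\text{if $\mathcal S$ has an inversion,}\\ \gcd_\kappa\gamma(\mathcal S/\kappa)&\text{otherwise.}\end{cases}$$

Here $\kappa$ ranges over the sorts of positions, and an empty gcd is 0. The modulus $\gamma(q)$ is that of the system in Lemma 2.1.

Passing to $\mathcal S/\kappa$ lowers the largest arity, so the recursion ends and $\gamma(q)$ is computable. Unfolding it gives a finite tree. The modulus is the gcd, over all branches that end in an inversion, of the product of the coefficients $\mu$ along the branch.

**Example 2.6.** Consider the union of the $\varphi_i$ with $i\in J$.

If $J=J^*$, then $R(a),S_0(a,b),\dots,S_k(a,b),T(b)$ with $a\ne b$ is an inversion, so the modulus is 1.

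If some $\varphi_i$ is missing, every block lies on one side of the gap and has a common element. After that element is removed all arities are at most 1, and no inversion can occur. So the modulus is 0.

By uniqueness of the expansion, (2) gives $\gamma(Q_n)=n$. Similarly,

$$p(H_k)=\sum_{J\subseteq J^*}(-1)^{|J|}u_J\tag{4}$$

gives $\gamma(H_k)=1$.

## 3 PTIME Algorithms

**Theorem 3.1.** *Fix a system $\mathcal S$. Given a database $I$, one can construct in PTIME an arithmetic formula with integer constants, in the variables $p(t)$, that agrees with the polynomial $Z_{\mathcal S}(I)$ coefficient by coefficient modulo $\gamma(\mathcal S)$.*

*Proof.* We follow Definition 2.5, and prove the same statement with $\gamma'$ for connected systems.

For a general system, use Lemma 2.2(1). The error in the term $\alpha$ is a multiple of $\mu(\alpha)\gamma'(\mathcal S_\alpha)$, and hence of $\gamma(\mathcal S)$.

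For a connected system with an inversion, return 0. There is nothing to prove modulo 1.

For a connected system without one, find the blocks of $I$ by examining all sets of at most $s$ facts. Every witness lies in one block, so $Z_{\mathcal S}(I)$ is the product of its values on the blocks. A block $\{t\}$ contributes $1-p(t)$ if it is bad and 1 otherwise. A larger block has a common element, and we recurse on it using (3). Each factor is correct modulo $\gamma'(\mathcal S)$, so the product is too.

The recursion has constant depth and polynomial branching. ∎

*Proof of Theorem 1.1(1).* If $\gamma(q)=0$ in $K$, evaluate this formula in $K$.

Suppose instead that $|F|=2$. Let $\mathfrak m$ be the maximal ideal, with $\mathfrak m^e=0$. For each tuple, exactly one of $p(t)$ and $1-p(t)$ lies in $\mathfrak m$. A nonzero term of (1) uses fewer than $e$ such factors, and these terms can be enumerated in PTIME. ∎

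## 4 Hard Queries

Throughout this section, $\mathcal S$ is a connected system with an inversion, $\chi=\chi_{\mathcal S}$, and $F$ is a finite field with at least four elements.

**Theorem 4.1.** *Given a 3CNF $\Phi$, one can construct, in time polynomial in $|\Phi|$ and $|F|$, an instance $I$ over $F$ and a nonzero $c\in F$ such that $Z_{\mathcal S}(I)=c\cdot\#\Phi$. Here $\#\Phi$ is the number of satisfying assignments.*

Two ideas come from earlier work. Kenig and Suciu [10] relate connectivity of a lineage to a $2\times2$ determinant, and show that this determinant factors completely for their minimal ("final") queries. Using elements of finite order in place of interpolation is standard in modular counting, as in [9].

### 4.1 Wires

By gluing copies of an inversion we obtain a long one (Lemma A.1). This is a database $U$ forming a single block, with two facts whose element sets $X$ and $Y$ are nonempty and far apart: no connected set of at most $s$ facts meets both. The *wire* $G$ consists of the facts of $U$ that lie neither inside $X$ nor inside $Y$. Each of them has an element outside $X\cup Y$.

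A *left context* is a union of finitely many subsets of $U$, its *members*, after their elements outside $X$ have been renamed apart. For $D\subseteq G$, we write $C\cdot D$ for the context $C$ with $D$ as one more member. A member that is contained in another can be dropped without changing $\chi$, because it folds onto the other.

*Right contexts* are defined in the same way at $Y$. We write $C\cdot D\cdot C'$ for a single copy of $D$ with contexts at both ends. All these sets map to $U$, so they are databases, and no witness in them meets both $X$ and $Y$. Hence

$$\chi(C\cdot D\cdot C')=\chi(C\cdot D)\,\chi(D\cdot C').\tag{5}$$

A *restriction* is a pair $(E,V)$ of disjoint subsets of $G$. The facts of $E$ are present, those of $V$ are uncertain, and the others are absent. For $D\subseteq V$ put

$$a_C(D)=\chi(C\cdot(E\cup D)),\qquad b_{C'}(D)=\chi((E\cup D)\cdot C'),\qquad f=a_\emptyset=b_\emptyset .$$

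These are decreasing Boolean functions, bounded above by $f$. For a Boolean function $h$ on the subsets of $V$, let

$$[h]=\sum_{D\subseteq V}h(D)\prod_{v\in D}t_v\ \in F[t].$$

A restriction is *live* if the matrix $M(C,C')=[a_Cb_{C'}]$, indexed by all left and right contexts, has rank at least 2 over $F(t)$.

**Lemma 4.2.** *The restriction $(\emptyset,G)$ is live.*

*Proof.* Let $P=\sum_{D\subseteq U}\chi(D)\,t^D$, where $t^D=\prod_{v\in D}t_v$. Every single fact of $U$ is good, so $P$ involves every variable.

The polynomial $P$ is irreducible. Since it is multilinear with constant term 1, a factorization would split $U$ into nonempty parts $U_1,U_2$ with $\chi(D)=\chi(D\cap U_1)\chi(D\cap U_2)$. No witness would then meet both parts, whereas $U$ is one block.

Let $C$ range over the sets of facts of $U$ inside $X$, and $C'$ over those inside $Y$. If $M$ had rank at most 1, then (5) would give

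$$P\cdot M(\emptyset,\emptyset)=\Big(\sum_C t^C M(C,\emptyset)\Big)\Big(\sum_{C'} t^{C'}M(\emptyset,C')\Big).$$

Both factors on the right are nonzero, and $P$ must divide one of them. This is impossible, since each omits a variable of $P$. ∎

### 4.2 A Minimal Wire Carries One Bit

From now on, $(E,V)$ is a live restriction with $|V|$ as small as possible.

**Lemma 4.3.** *There are functions $a$ and $b$, each arising from a context and different from $0$ and $f$, such that $a_C\in\{0,f,a\}$ and $b_{C'}\in\{0,f,b\}$ for all contexts. Moreover,*

$$N(t)=\begin{pmatrix}[f]&[b]\\ [a]&[ab]\end{pmatrix}\quad\text{satisfies}\quad \det N=c\prod_{v\in V}t_v\ \text{ for some }c\in F^*.\tag{6}$$

*Proof.* A $2\times2$ minor of $M$ has degree at most 2 in $t_v$. Its coefficients of $t_v^0$ and $t_v^2$ are the corresponding minors for $(E,V-\{v\})$ and $(E\cup\{v\},V-\{v\})$. Both vanish, by minimality. So every $2\times2$ minor is a constant multiple of $\prod_v t_v$.

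The entry $M(\emptyset,\emptyset)=[f]$ is nonzero, so some nonzero minor passes through it. Let $a$ and $b$ be the functions of its other row and column. This gives (6), and shows that $a,b\notin\{0,f\}$.

Take any left context $C$, and express $([a_C],[a_Cb])$ in terms of the rows of $N$. By Cramer's rule the coefficients are ratios of minors, hence constants. Thus $a_C=c_0f+c_1a$ with $c_0,c_1\in F$.

If $a_C\neq0$, evaluating at $\emptyset$ gives $c_0+c_1=1$. Evaluating at a set where $f=1$ and $a=0$ gives $c_0\in\{0,1\}$. So $a_C$ is $f$ or $a$. Right contexts are symmetric. ∎

Take a context whose function is $a$, and add its facts one at a time, starting from the empty context. By Lemma 4.3 we find contexts $C_0\subset C_1$ that differ in one fact, the *switch*, with $a_{C_0}=f$ and $a_{C_1}=a$. Choose $C'_0\subset C'_1$ in the same way on the right.

Let $\Lambda=F-\{0,-1\}$. A *network* $\Gamma$ is a bipartite multigraph with a weight $r_w\in\Lambda$ on each vertex $w$ and a vector $t^e\in\Lambda^V$ on each edge $e$. Its value is

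$$Z(\Gamma)=\sum_{z}\ \prod_w r_w^{z_w}\prod_{e=(w,w')}N(t^e)_{z_wz_{w'}},$$

where $z$ assigns 0 or 1 to each vertex, and $w$ is the left end of $e$.

**Lemma 4.4.** *From $\Gamma$ one can construct in PTIME an instance $I$ such that $Z_{\mathcal S}(I)$ is a known nonzero multiple of $Z(\Gamma)$.*

*Proof.* Give each left vertex its own copy of $X$ and $C_1$, and each right vertex its own copy of $Y$ and $C'_1$. For each edge, attach a fresh copy of $E\cup V$ to its two ends. These pieces have no facts in common, and their union maps to $U$.

A switch, or a copy of a fact of $V$, gets probability $r/(1+r)$, where $r$ is its weight in $\Gamma$. All other facts get probability 1.

Fix a subset of $I$ containing the facts of probability 1. Let $z_w$ record whether the switch of $w$ is present, and let $D_e\subseteq V$ be the uncertain facts present on $e$. For a left vertex $w$ with edges $e_1,\dots,e_d$, define its *star* to be

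$$C_{z_w}\cdot(E\cup D_{e_1})\cdots(E\cup D_{e_d}),$$

and define right stars symmetrically. Every star maps to the chosen subset. Conversely, a witness avoids all copies of $X$ or all copies of $Y$. Being connected, it then embeds in a star. So the subset is good iff all stars are good.

We claim that the star of $w$ is good iff $a_{C_{z_w}}(D_{e_i})=1$ for every $i$. Necessity is clear. For sufficiency, Lemma 4.3 shows that two sets with the same values of $f$ and $a$ are interchangeable in every left context. All the $D_{e_i}$ have $f=1$. Replace those with $a=1$ by $\emptyset$, and replace all the others by any one of them. Dropping members contained in others leaves at most one edge, and that star is good by hypothesis.

With the same claim on the right, the subset is good iff $a_{C_{z_w}}(D_e)\,b_{C'_{z_{w'}}}(D_e)=1$ for every edge $e=(w,w')$. Summing gives $Z_{\mathcal S}(I)=Z(\Gamma)/\prod(1+r)$, where the product runs over the weights of all uncertain facts. ∎

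### 4.3 The Group of a Wire

Equation (6) alone does not imply hardness, since $N(t)$ may be diagonal for particular weights. The next lemma extracts what we need from monotonicity.

For $v\in V$, write $N=N_{v,0}+t_vN_{v,1}$. By (6), both $N_{v,0}$ and $N_{v,1}$ have rank exactly 1. Let $h^{v=i}$ be the function $h$ with $v$ absent ($i=0$) or present ($i=1$). The function $f^{v=i}$ is nonzero, since otherwise $N_{v,i}=0$. So the column space of $N_{v,i}$ is spanned by $(1,\rho_{v,i})^{\mathsf T}$, where

$$\rho_{v,i}=[a^{v=i}]\big/[f^{v=i}].$$

**Lemma 4.5.** *For some $v\in V$ and $i\in\{0,1\}$, the ratio $\rho_{v,i}$ is the constant 0 or the constant 1.*

The proof is in Appendix B.

Write $\Delta_r=\operatorname{diag}(1,r)$. Let $\mathcal H\subseteq \mathrm{GL}_2(F)$ be the group generated by the nonzero scalars and the matrices

$$B(t,r,t',r')=N(t)\,\Delta_r\,N(t')^{\mathsf T}\Delta_{r'},$$

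with all weights in $\Lambda$. Such a matrix describes a path of two edges between left vertices, including the weight of the last vertex.

**Lemma 4.6.** *The group $\mathcal H$ contains every $\Delta_r$ with $r\in F^*$, as well as*

$$\mathrm{OR}=\begin{pmatrix}0&1\\1&1\end{pmatrix}\qquad\text{and}\qquad \mathrm{NAND}=\begin{pmatrix}1&1\\1&0\end{pmatrix}.$$

*Proof.* Since $|F|\ge4$, the set $\Lambda$ contains more than half of $F^*$. So every $r\in F^*$ is a quotient of two elements of $\Lambda$. Dividing two generators that differ only in $r'$ gives $\Delta_r\in\mathcal H$. It follows that $\mathcal H$ is closed under transposition.

*Choosing the weights.* Take $v$ and $i$ from Lemma 4.5. Fix the weights other than $t_v$ in $\Lambda$, subject to the following:

- If $\rho_{v,i}=0$, require $[f^{v=1-i}]\ne0$.
- If $\rho_{v,i}=1$ and the characteristic is odd, require $[f^{v=1-i}]+[a^{v=1-i}]\neq0$.

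These multilinear polynomials have nonzero constant terms, and $|\Lambda|\ge2$, so such weights exist.

By (6), we now have $N=P\,\Delta_{t_v}P'$ with $P,P'\in\mathrm{GL}_2(F)$. The columns of $P$ span the column spaces of $N_{v,0}$ and $N_{v,1}$. By our choice, these two distinct lines are in one of two positions:

- (i) Exactly one of them is a coordinate axis.
- (ii) They are spanned by $(1,1)^{\mathsf T}$ and $(1,\sigma)^{\mathsf T}$, with $\sigma\notin\{0,1,-1\}$.

*A matrix with exactly one zero.* Dividing two generators that differ only in $t_v$ shows that $P\Delta_rP^{-1}\in\mathcal H$ for all $r\in F^*$. So $\mathcal H$ contains every invertible matrix that preserves both lines.

In case (i), a nonscalar such matrix is triangular and not diagonal. In case (ii), the one with eigenvalues $1$ and $\sigma$ on the two lines is proportional to

$$\begin{pmatrix}0&\sigma-1\\ \sigma(1-\sigma)&\sigma^2-1\end{pmatrix}.$$

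In both cases $\mathcal H$ contains a matrix with exactly one zero entry.

*The gates.* Multiplying by a scalar, and by suitable $\Delta_r$ on both sides, makes the other three entries 1. Up to transposition the result is OR, NAND, or $L=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. We have $L\Delta_{-1}L^{\mathsf T}=-\mathrm{OR}$. Inverting either of OR and NAND and rescaling gives the other. ∎

### 4.4 The Reduction

*Proof of Theorem 4.1.* Fix a generator $B_0$ with last weight $r_0$. Since $\mathcal H$ is finite, for any $H\in\mathcal H$ the matrix $H\Delta_{r_0}B_0^{-1}$ is a scalar times a product of generators. Append $B_0$ and omit its last factor $\Delta_{r_0}$. This describes a path between two left vertices that contributes $H_{zz'}$ to the network, up to a known nonzero scalar.

Create a left vertex of weight $r_0$ for each literal and each clause of $\Phi$. Attach to each a closed path implementing a matrix $\Delta_r$, so that the weight of a literal becomes $1$ and that of a clause becomes $-1$. Join opposite literals by both an OR path and a NAND path. Join each clause to its literals by NAND paths.

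In a nonzero term, opposite literals have opposite values. Summing over the value of a clause vertex gives $1-1=0$ if all its literals are 0, and gives 1 otherwise. So the network has value $\#\Phi$, up to a known nonzero scalar, and Lemma 4.4 gives the instance.

For the running time, note that $U$ does not depend on $F$, and that there are finitely many contexts up to repeated members. The restriction, the switches and the weights can therefore be found by search in time $|F|^{O(1)}$. Each matrix we need is a word of bounded length in generators, their inverses and scalars. An inverse is a power with exponent below $|\mathrm{GL}_2(F)|<|F|^4$. ∎

*Proof of Theorem 1.1(2).* Since $\gamma(q)\ne0$ in $K$, some branch of the recursion ends in a system $\mathcal S'$ with an inversion and has a coefficient product $c\neq0$ in $K$.

Apply Lemma 2.2(2) and Equation (3) along this branch. A constant number of evaluations of $q$ over $K$ then yields $c\cdot Z_{\mathcal S'}(I)$, for any instance $I$. The annihilator of $c$ lies in the maximal ideal, so this value determines $Z_{\mathcal S'}(I)$ in $F$. Lift the probabilities in Theorem 4.1 from $F$ to $K$ arbitrarily. We obtain $\#\Phi$ modulo $\ell$. ∎

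*Proof of Corollary 1.4.* If $\gamma(q)=0$, the formula of Theorem 3.1 is exact.

Otherwise, take a branch with coefficient product $c\neq0$, and run the reduction above over $\mathbb F_\ell$ for primes $\ell\ge5$ not dividing $c$. Represent $j\in\{0,\dots,\ell-1\}$ by the rational probability $j/(\ell+1)$, which is congruent to $j$ modulo $\ell$. Polynomially many primes of polynomial magnitude determine $\#\Phi$, by the Chinese remainder theorem. ∎

## 5 Two Families of Conjunctive Queries

### 5.1 Erasers Modulo $n$

We remove the union from $Q_n$ with a device suggested by the eraser example of [4]. Constant sub-goals let a variable take special values at which most of the query is already satisfied.

*Proof of Theorem 1.2.* For $n=1$, take $H_0$. For $n\ge2$, write $Q_n=d_1\vee\dots\vee d_l$. Each $d_i$ is a conjunction of two of the $n+1\ge3$ queries $\varphi_j$. By Example 2.6 and inclusion/exclusion, each $d_i$ is in PTIME over $\mathbb Q$ and over every finite $K$.

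Add $l$ attributes, the *tag*, to every relation. Let $d_i\langle\bar b\rangle$ be $d_i$ with tag $\bar b$ in all its sub-goals. Take distinct constants $\bar a=(a_1,\dots,a_l)$, and let $\bar a^{i,r}$ be $\bar a$ with its $i$-th entry replaced by $r$. Define

$$q_n=d_1\langle\bar a^{1,r}\rangle,\ \dots,\ d_l\langle\bar a^{l,r}\rangle,\ g.$$

Here $r$ is a variable, and it is the only one shared between the $d_i$. The part $g$ consists, for all $i\neq j$, of the sub-goals of $d_i\langle\bar a^{i,a_j}\rangle$ with every variable replaced by $a_1$. The query $q_n$ is hierarchical.

Suppose $g$ holds. Setting $r=a_j$ leaves only the condition $d_j\langle\bar a\rangle$. For $r$ outside $\bar a$, the tags $\bar a^{i,r}$ differ from each other, from $\bar a$, and from the tags in $g$. By independence,

$$p(q_n)=p(g)\Big(1-\big(1-p(Q_n\langle\bar a\rangle)\big)\prod_{r\notin\bar a}\Big(1-\prod_i p\big(d_i\langle\bar a^{i,r}\rangle\big)\Big)\Big).$$

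So $q_n$ reduces to $Q_n$. Conversely, $Q_n$ reduces to $q_n$: give the tuples of $g$ probability 1, and use the tag $\bar a$ for all other tuples. Since $\gamma(Q_n)=n$, Theorem 1.1 and Corollary 1.4 finish the proof. ∎

### 5.2 The Field with Three Elements

We use two known results. First, $\sum_x(-1)^{h(x)}$ is computable in PTIME when $h$ is a quadratic polynomial over $\mathbb F_2$ and $x$ ranges over an affine subspace [6]. Second, counting the independent sets of a bipartite graph modulo 3 is $\#_3$P-hard [7, 8].

*Proof of Theorem 1.3.* By (4) and Example 2.6, evaluating $H_k$ is equivalent to computing $u_{J^*}$. This is the probability that no two consecutive tuples are present on any path

$$R(x),\ S_0(x,y),\ \dots,\ S_k(x,y),\ T(y).$$

In $\mathbb F_3$, a tuple is either deterministic or has $p(t)=1-p(t)=-1$.

Sum out the interior of each path. If an interior tuple is deterministic, the result is a function of $R(x)$ times a function of $T(y)$. Otherwise it is $\pm A^{k+2}$, where $A=\mathrm{NAND}$. Modulo 3,

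$$A^2=\begin{pmatrix}-1&1\\1&1\end{pmatrix},\qquad A^4=-\mathrm{Id}.$$

Let $k$ be even. Up to sign, $A^{k+2}$ is either an equality constraint or $(-1)^{(1-z)(1-z')}$. Up to sign, every nonzero function $\{0,1\}\to\mathbb F_3$ is $1$, or $(-1)^z$, or a constraint fixing $z$. So $u_{J^*}$ is a sum of the first kind above, and is in PTIME.

Let $k$ be odd. Given a bipartite graph, replace each edge by a path with $k+2$ edges, which keeps it bipartite. Encode the new graph with $R$ and $T$ on its two sides and $S_0,\dots,S_k$ on its edges, all with probability $-1$. Since $(k+2)^2\equiv1\pmod 8$, each original edge contributes $\pm A^{(k+2)^2}=\pm A$. So $u_{J^*}$ is the number of independent sets modulo 3, up to a known sign. ∎

Since $\frac12=-1$ in $\mathbb F_3$, the number of substructures that satisfy $H_0$ can also be computed modulo 3 in PTIME.

## 6 Conclusions

One integer governs the complexity of a union of conjunctive queries over every finite local ring with at least four residues. In those rings, vanishing of inclusion/exclusion coefficients accounts for all tractable queries, unless counting modulo the residue characteristic is easy. With two residues every query is tractable.

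With three residues the algorithm of Theorem 3.1 remains valid, but other algorithms exist, and we have not classified all queries. The same issue arises when counting substructures modulo a prime, since only one nontrivial probability is then available. We also leave open the complexity of computing $\gamma(q)$.

## Appendix A: Systems and Inversions

The lemmas below supply the systems to which Lemma 2.2 is applied. The isolation of one term in Lemma 2.2(2) follows [5]; the same principle is used for homomorphism counts in [3].

*Proof of Lemma 2.1.* The sorts are the open intervals into which the constants of $q$ divide $\mathbb Q$. Translate a tuple into a fact on its distinct nonconstant entries, listed in increasing order. The symbol of this fact records the relation name, which entries are constants and which constants they are, and the order, equalities and intervals of the other entries.

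This turns a structure into a database. Every database arises in this way up to isomorphism: place the elements of each sort in their interval, in an order that makes all facts increasing.

A homomorphism of databases preserves the recorded data. It therefore carries a satisfying valuation of a disjunct of $q$ to another one, since each comparison involves a constant or two variables of one sub-goal. Let $s$ bound the number of sub-goals in a disjunct. Take as patterns the databases with at most $s$ facts that satisfy $q$. ∎

To *glue* two databases along a fact, make them share that fact and no other elements. Their orders agree on the shared elements, so the union is a database. Witnesses remain witnesses, so gluing two single blocks gives a single block.

*Proof of Lemma 2.4.* Define the *loose* positions as the least set closed under the following rule. Position $i$ of $R$ is loose if some witness contains a fact $R(\bar a)$ and another fact $t$ in which $a_i$ is absent or occurs at a loose position. There are finitely many witnesses up to isomorphism, so this set is computable.

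We claim that an inversion exists iff some symbol of positive arity has only loose positions.

An element at a position that is not loose occurs at such a position in every linked fact, and hence throughout its block. Every fact of an inversion lies in a connected witness with another fact, so it has positive arity. All its positions must therefore be loose.

Conversely, suppose position $i$ of $R(\bar a)$ is loose. Then $R(\bar a)$ lies in a single-block database in which some fact omits $a_i$. This follows by induction on the rule, gluing along $t$. If all positions are loose, glue these databases along $R(\bar a)$ to obtain an inversion. ∎

**Lemma A.1.** *If a connected system has an inversion, it has a single-block database $U$ with two facts whose element sets $X,Y$ are nonempty and are not both met by any connected set of at most $s$ facts.*

*Proof.* Let $J$ be an inversion, with a fact $t$. We first build a single-block database with two copies $t_0,t_1$ of $t$ that have no common element.

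Start with $J$ and $t_0=t_1=t$. Suppose some element $x$ lies in both. Glue on a fresh copy of $J$, identifying its $t$ with $t_1$. This copy has a fact $t'$ that omits $x$. Glue another fresh copy of $J$ along $t'$, and let its copy of $t$ be the new $t_1$. The new $t_1$ shares fewer elements with $t_0$, so the process ends.

Now glue $s+1$ copies of the result in a row, identifying each $t_1$ with the next $t_0$. Only consecutive copies share elements. Let $X$ be the elements of the first $t_0$, and $Y$ those of the last $t_1$. A connected set that meets both has at least $s+1$ facts. ∎

## Appendix B: Proof of Lemma 4.5

The set $V$ is nonempty, because $a\ne f$ while $a(\emptyset)=f(\emptyset)=1$. Choose $v$ and $i$ so that the rational function $\rho_{v,i}$ depends on as few variables as possible. Suppose it depends on some $t_u$. We derive a contradiction in each of two cases.

**Case 1: for some $j$, the ratio $\rho_{u,j}$ does not depend on $t_v$.**

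The function $f^{v=i,u=j}$ is nonzero. For $j=0$ this holds because $f^{v=i}$ is nonzero and decreasing. For $j=1$ it holds because otherwise neither $[f^{v=i}]$ nor $[a^{v=i}]$ would involve $t_u$.

Take the coefficient of $t_v^i$ in $[a^{u=j}]=\rho_{u,j}[f^{u=j}]$. This gives

$$\rho_{u,j}=[a^{v=i,u=j}]\big/[f^{v=i,u=j}].$$

The right side is the value of $\rho_{v,i}$ at $t_u=0$ if $j=0$, and at $t_u=\infty$ if $j=1$. So $\rho_{u,j}$ depends on fewer variables than $\rho_{v,i}$, contrary to our choice.

**Case 2: both $\rho_{u,0}$ and $\rho_{u,1}$ depend on $t_v$.**

By unique factorization, the rank-one matrix $N_{u,j}$ is a column of polynomials times a row of polynomials, neither involving $t_u$. The column involves $t_v$, because $\rho_{u,j}$ does. The entries of $N$ are multilinear, so the row does not involve $t_v$.

Collect the two columns in a matrix $P$ and the two rows in a matrix $P'$. Then $N=P\,\Delta_{t_u}P'$, and $P'$ is invertible over $F(t)$ by (6). Let $P_i$ be the coefficient of $t_v^i$ in $P$. Since $P'$ does not involve $t_v$,

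$$N_{v,i}=P_i\,\Delta_{t_u}P'.$$

So $N_{v,i}$ has the same column space as $P_i$, which does not involve $t_u$. This contradicts the dependence of $\rho_{v,i}$ on $t_u$.

Hence $\rho_{v,i}$ is constant. The polynomial $[f^{v=i}]$ has constant term 1, and $[a^{v=i}]$ has constant term 0 or 1. So $\rho_{v,i}\in\{0,1\}$. ∎
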